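# A Short Proof of the Uniform Error Bound for the Shifted LP-Relaxation of Two-Stage Mixed-Integer Recourse Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Romeijnders, Schultz, van der Vlerk, and Klein Haneveld [*SIAM J. Optim.*, 26 (2016), pp. 426–447] approximated the two-stage mixed-integer recourse function by a convex function, the shifted LP-relaxation, and bounded the error uniformly by a multiple of the expected total variations of the conditional densities of the right-hand side. We give a short, self-contained proof of their theorem under the same assumptions: an integer recourse matrix, complete recourse, a dual feasible LP-relaxation, and randomness only in the right-hand side, which has a finite first moment and conditional densities of bounded variation. We average the second-stage value function over a cube. This average differs from the value function, and from its convex approximation, by terms that are controlled by second differences of subadditive functions. One elementary inequality bounds the expectations of both terms. The proof needs neither asymptotic periodicity nor a proximity theorem, and it gives an explicit constant.

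**Key words.** stochastic programming, mixed-integer recourse, convex approximation, subadditivity, total variation

**AMS subject classifications.** 90C15, 90C11

## 1. Introduction

A two-stage mixed-integer recourse model with a random right-hand side minimizes $cx+Q(Tx)$ over the feasible first-stage decisions $x$. Here

$$Q(z):=\mathbb E_\omega[v(\omega-z)],\qquad z\in\mathbb R^m, \tag{1.1}$$

is the recourse function, and

$$v(s):=\min\{qy: Wy=s,\ y\in\mathbb Z_+^{n_2}\times\mathbb R_+^{n_3}\},\qquad s\in\mathbb R^m, \tag{1.2}$$

is the second-stage value function. The matrix $W$ is integer, and the random vector $\omega$ has a joint probability density function (pdf) $f$.

Integrality in (1.2) usually destroys the convexity of $Q$, which has led to a search for convex substitutes with a guaranteed error. Such guarantees were obtained for simple integer recourse in [6] and for totally unimodular recourse in [9, 10]. The general case is due to Romeijnders, Schultz, van der Vlerk, and Klein Haneveld [8]. They raise each affine piece of the LP-relaxation of $v$ by a suitable constant, which gives a convex function $\hat v$, and they put $\hat Q(z):=\mathbb E_\omega[\hat v(\omega-z)]$. Their main result [8, Theorem 5.1] states that, under (A1)–(A3) below and for conditional densities $f_i$ of bounded variation,

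$$\|Q-\hat Q\|_\infty\le C\sum_{i=1}^m\mathbb E_{\omega_{-i}}\big[|\Delta|f_i(\cdot|\omega_{-i})\big], \tag{1.3}$$

where $|\Delta|$ denotes total variation and $C$ does not depend on $f$.

The proof in [8] decomposes the domain of $v$. It extends Gomory's asymptotic periodicity theorem [5] to mixed-integer programs and constructs shifted cones on which $v-\hat v$ is periodic. On each cone it applies a multivariate extension of a bound for periodic functions from [10]. The remaining points are covered by hyperslices, where a proximity theorem such as [4] is combined with a probability estimate.

Bounds of the type (1.3) have since been derived for mean-risk models [11], for random costs [12], and for generalized $\alpha$-approximations [13]. In [12] the theorem is proved again, with new cones but by the same decomposition, to make the dependence of $C$ on $q$ explicit. Kryeziu [7] studies general approximation residuals on boxes, and his bounds either assume centered residuals or contain an additional defect term. We know of no earlier proof of (1.3) in full generality that avoids the decomposition.

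In this paper we prove (1.3) without it. For a function $u$ on $\mathbb R^m$, write

$$\delta_hu(s):=u(s+h)-2u(s)+u(s-h)$$

for its second difference. Let $v_{LP}$ be the LP-relaxation of $v$, and let $\bar v(s):=\mathbb E_U[v(s+U)]$, with $U$ uniform on a suitable cube centered at the origin. We show that, for a constant $R$ and the unit vectors $e_i$,

$$\bar v-v=\tfrac12\,\mathbb E_U[\delta_Uv]\qquad\text{and}\qquad 0\le\bar v-\hat v\le\sum_{i=1}^m\delta_{Re_i}v_{LP}\qquad\text{on all of }\mathbb R^m.$$

Both $v$ and $v_{LP}$ are subadditive, and the expected second difference of a subadditive function is bounded by a multiple of the total variation of the density. This gives (1.3).

Several ingredients come from earlier work. The relaxations that define $\hat v$, and the reduction of variables modulo a determinant, go back to Gomory [5] and appear for mixed-integer programs in [8, Lemma 2.3]. Passing to a lattice determined by a common multiple of the basis determinants, on which $v$ and $v_{LP}$ agree, is the idea behind the Jeroslow formula of Blair [2]. Van Beesten and Romeijnders [12, Lemma 4] average over a cube of common period in order to compare the constants of two bases. Subadditivity of value functions [3] and the translation estimate for functions of bounded variation [1] are classical. Our contribution is the global second-difference bound of Proposition 3.2 and its combination with subadditivity. We prove everything that we use, apart from textbook linear programming and integration theory.

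Section 2 contains a rounding lemma, which we use in section 3 to compare $\bar v$ with $\hat v$. Section 4 bounds expected second differences. The error bound follows in section 5, and section 6 is a discussion.

Our standing assumptions are those of [8].

- **(A1)** Problem (1.2) is feasible for every $s\in\mathbb R^m$.
- **(A2)** There is a row vector $\lambda$ with $\lambda W\le q$.
- **(A3)** $\mathbb E_\omega\|\omega\|_2<+\infty$.

## 2. Rounding in mixed-integer linear programming

### 2.1. Bases and Gomory relaxations

Put $n:=n_2+n_3$ and $v_{LP}(s):=\min\{qy:Wy=s,\ y\in\mathbb R^n_+\}$. By (A1) and (A2), both $v$ and $v_{LP}$ are finite. Adding feasible solutions shows that both are *subadditive*, that is, they satisfy $u(s+t)\le u(s)+u(t)$ for all $s,t$.

Fix dual feasible basis matrices $B^1,\dots,B^K$ of the LP-relaxation whose cones $\Lambda^k:=\{s:(B^k)^{-1}s\ge0\}$ cover $\mathbb R^m$. Such a family exists, because $W$ has rank $m$ and every problem $v_{LP}(s)$ has a basis that is both primal and dual feasible. The family used in [8] is one admissible choice.

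Write

$$\lambda_k:=q_{B^k}(B^k)^{-1},\qquad \bar q^k:=q-\lambda_kW,\qquad p_k:=|\det B^k|.$$

The reduced costs $\bar q^k$ are nonnegative, and they vanish on the basic variables. The matrix $p_k(B^k)^{-1}$ is integer by Cramer's rule. By LP duality, $v_{LP}(s)=\max_k\lambda_ks$, and the maximum is attained at $k$ if $s\in\Lambda^k$.

We fix a positive common multiple $p$ of $p_1,\dots,p_K$, and we set

$$L:=\max_k\|\lambda_k\|_\infty,\qquad w:=\sum_{i,j}|W_{ij}|,\qquad R:=p\Big(\frac m2+w\Big). \tag{2.1}$$

Thus $|v_{LP}(s)|\le L\|s\|_1$ for all $s$, and $\|Wr\|_1\le pw$ for all $r\in[0,p)^n$.

**Definition 2.1.** For $k=1,\dots,K$ and $t\in\mathbb R^m$, let

$$\psi^k(t):=\inf\big\{\bar q^ky:\ Wy=t,\ y\in\mathbb Z^{n_2}\times\mathbb R^{n_3},\ y_j\ge0\text{ for all }j\text{ nonbasic in }B^k\big\}.$$

Then $\lambda_kt+\psi^k(t)$ is the value of the Gomory relaxation of $v(t)$ with respect to $B^k$, so $\psi^k$ is the function denoted by the same symbol in [8]. The functions $v$ and $\psi^k$ are Borel measurable: fixing the integer variables represents each as a countable infimum of lower semicontinuous LP value functions.

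Every $y$ that is feasible for $v(t)$ is feasible for $\psi^k(t)$ and satisfies $qy=\lambda_kt+\bar q^ky$. Hence

$$0\le\psi^k(t)\le v(t)-\lambda_kt,\qquad t\in\mathbb R^m. \tag{2.2}$$

Moreover, adding the integer vector $p_k(B^k)^{-1}\ell$ to the basic variables preserves integrality and the objective $\bar q^ky$. Therefore

$$\psi^k(t+p_k\ell)=\psi^k(t),\qquad t\in\mathbb R^m,\ \ell\in\mathbb Z^m. \tag{2.3}$$

### 2.2. Rounding modulo $p$

The next lemma turns a solution with arbitrary signs into a feasible solution of (1.2).

**Lemma 2.2.** *Let $y\in\mathbb Z^{n_2}\times\mathbb R^{n_3}$ and $t=Wy$. Let $r:=y-p\lfloor y/p\rfloor\in[0,p)^n$, where the floor is taken componentwise. Then*

$$v(t)\le qr+v_{LP}(t-Wr).$$

*Proof.* The vector $t-Wr=pW\lfloor y/p\rfloor$ lies in $p\mathbb Z^m$ and in some cone $\Lambda^l$. The basic solution $x$ of $Wx=t-Wr$ belonging to $B^l$ is nonnegative and has cost $v_{LP}(t-Wr)$. It is also integer, because $p(B^l)^{-1}$ is. Since $r\in\mathbb Z_+^{n_2}\times\mathbb R_+^{n_3}$, the vector $r+x$ is feasible for $v(t)$. ∎

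By (A1), the lemma applies to every $t\in\mathbb R^m$. Together with $v\ge v_{LP}$, it gives

$$|v(t)|\le p\|q\|_1+L\big(\|t\|_1+pw\big). \tag{2.4}$$

In particular, $Q$ is finite by (A3), and each $\psi^k$ is locally bounded by (2.2).

## 3. The convex approximation and a local average

We now recall the approximation of [8] and introduce the average to which we compare it.

**Definition 3.1.** Let $\Gamma_k:=p_k^{-m}\int_{[0,p_k]^m}\psi^k(t)\,dt$. The *shifted LP-relaxation* [8, Definitions 3.2 and 3.5] is given by

$$\hat v(s):=\max_{k=1,\dots,K}\{\lambda_ks+\Gamma_k\},\qquad \hat Q(z):=\mathbb E_\omega[\hat v(\omega-z)].$$

The *local average* of $v$ is $\bar v(s):=\mathbb E_U[v(s+U)]$, where $U$ is uniformly distributed on $[-p/2,p/2]^m$.

Since $p$ is a multiple of $p_k$, it follows from (2.3) that $\psi^k$ has mean $\Gamma_k$ on every translate of this cube. Since also $\mathbb E[U]=0$, we obtain

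$$\mathbb E_U\big[\lambda_k(s+U)+\psi^k(s+U)\big]=\lambda_ks+\Gamma_k\qquad\text{for all }s\text{ and }k. \tag{3.1}$$

The following comparison is the central step of the proof.

**Proposition 3.2.** *For every $s\in\mathbb R^m$,*

$$0\le\bar v(s)-\hat v(s)\le D(s):=\sum_{i=1}^m\delta_{Re_i}v_{LP}(s).$$

*Proof.* By (2.2) and (3.1), $\bar v(s)\ge\lambda_ks+\Gamma_k$ for every $k$. This is the lower bound.

For the upper bound, choose $k$ with $s\in\Lambda^k$ and put $g(x):=v_{LP}(x)-\lambda_kx$. The function $g$ is convex and nonnegative, and $g(s)=0$. Second differences of linear functions vanish, so

$$D(s)=\sum_{i=1}^m\big(g(s+Re_i)+g(s-Re_i)\big).$$

Thus $g\le D(s)$ at each of the $2m$ points $s\pm Re_i$. By convexity the same holds on their convex hull:

$$g(x)\le D(s)\qquad\text{whenever }\|x-s\|_1\le R. \tag{3.2}$$

Let $t\in s+[-p/2,p/2]^m$, let $y$ be feasible for $\psi^k(t)$, and let $r$ be as in Lemma 2.2. We have $\bar q^kr\le\bar q^ky$, because $\bar q^k\ge0$ vanishes on the basic variables and $r_j\le y_j$ whenever $y_j\ge0$. We also have $\|t-Wr-s\|_1\le pm/2+pw=R$. Lemma 2.2 and (3.2) now give

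$$v(t)\le qr+v_{LP}(t-Wr)=\lambda_kt+\bar q^kr+g(t-Wr)\le\lambda_kt+\bar q^ky+D(s).$$

Taking the infimum over $y$ yields $v(t)\le\lambda_kt+\psi^k(t)+D(s)$. We average over $t$ and use (3.1) to conclude that

$$\bar v(s)\le\lambda_ks+\Gamma_k+D(s)\le\hat v(s)+D(s).\qquad∎$$

*Example 3.3.* Take the instance of [8, Example 3.3], with $W=[1\ \ 1\ \ {-1}]$, $q=(1,2,2)$, and only $y_1$ integer. Here $\hat v(s)=\max\{s+3/8,-2s\}$, and we may take $p=1$. Direct integration gives $\bar v(s)=2s^2+1/2$ on $[-1/2,1/4]$ and $\bar v(s)=\hat v(s)$ elsewhere. The bound in Proposition 3.2 is $D(s)=3\max\{7/2-|s|,0\}$, a tent centered at the kink of $v_{LP}$.

## 4. A total variation bound for second differences

We use the same class of densities as [8].

**Definition 4.1.** The *total variation* of $g:\mathbb R\to\mathbb R$ is $|\Delta|g:=\sup\sum_j|g(x_{j+1})-g(x_j)|$, where the supremum runs over all finite increasing sequences $(x_j)$. For a pdf $f$ on $\mathbb R^m$, write $f(x)=f_i(x_i|x_{-i})f_{-i}(x_{-i})$, where $x_{-i}$ omits the $i$th coordinate, $f_{-i}$ is the marginal density, and $f_i$ is the conditional density. The class $\mathcal H^m$ consists of those $f$ for which every $f_i(\cdot|x_{-i})$ has finite total variation. For $f\in\mathcal H^m$ we put

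$$\theta_i(f):=\mathbb E_{\omega_{-i}}\big[|\Delta|f_i(\cdot|\omega_{-i})\big],\qquad\theta(f):=\sum_{i=1}^m\theta_i(f).$$

**Lemma 4.2.** *Let $u:\mathbb R^m\to\mathbb R$ be Borel measurable and subadditive, and let $\omega$ have pdf $f\in\mathcal H^m$ with $\theta(f)<+\infty$. Then, for all $h,z\in\mathbb R^m$,*

$$\big|\mathbb E_\omega[\delta_hu(\omega-z)]\big|\le\max\{u(h),u(-h)\}\sum_{i=1}^m|h_i|\,\theta_i(f).$$

*Proof.* For $g:\mathbb R\to\mathbb R$ of finite total variation and $a>0$,

$$\int_{\mathbb R}|g(x+a)-g(x)|\,dx=\int_0^a\sum_{j\in\mathbb Z}|g(x+ja+a)-g(x+ja)|\,dx\le a\,|\Delta|g.$$

Applying this to $f_i(\cdot|x_{-i})$ and integrating against $f_{-i}$ shows that a shift by $\pm ae_i$ changes $f$ by at most $a\theta_i(f)$ in the $L^1$-norm. Shifting one coordinate at a time, we obtain

$$\int_{\mathbb R^m}|f(x)-f(x+h)|\,dx\le\sum_{i=1}^m|h_i|\,\theta_i(f). \tag{4.1}$$

Now put $\varphi(s):=u(s+h)-u(s)$. Subadditivity gives $-u(-h)\le\varphi(s)\le u(h)$, so $|\varphi|\le\max\{u(h),u(-h)\}$. Since $\delta_hu(s)=\varphi(s)-\varphi(s-h)$, a change of variables gives

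$$\mathbb E_\omega[\delta_hu(\omega-z)]=\int_{\mathbb R^m}\varphi(x-z)\big(f(x)-f(x+h)\big)\,dx.$$

The claim follows from (4.1). ∎

## 5. The error bound

It remains to apply Lemma 4.2, once to $v$ and once to $v_{LP}$.

**Theorem 5.1** (cf. [8, Theorem 5.1]). *Let $W$ be an integer matrix, and assume (A1) and (A2). Let $Q$ be the recourse function (1.1), and let $\hat Q$ be its convex approximation from Definition 3.1. There is a constant $C>0$ such that, for every random vector $\omega$ that satisfies (A3) and has a pdf $f\in\mathcal H^m$,*

$$\sup_{z\in\mathbb R^m}|Q(z)-\hat Q(z)|\le C\sum_{i=1}^m\mathbb E_{\omega_{-i}}\big[|\Delta|f_i(\cdot|\omega_{-i})\big].$$

*With $p$, $L$, and $R$ as in section 2.1, the bound holds for any positive*

$$C\ge\frac p4\big(p\|q\|_1+LR\big)+LR^2. \tag{5.1}$$

*Proof.* We may assume that $\theta(f)<+\infty$. Fix $z\in\mathbb R^m$ and write

$$Q(z)-\hat Q(z)=\mathbb E_\omega\big[(v-\bar v)(\omega-z)\big]+\mathbb E_\omega\big[(\bar v-\hat v)(\omega-z)\big].$$

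All expectations are finite by (2.4) and (A3).

Since $U$ and $-U$ have the same distribution, $\bar v-v=\frac12\mathbb E_U[\delta_Uv]$. Moreover, $|U_i|\le p/2$, and $v(\pm U)\le p\|q\|_1+LR$ by (2.4). Fubini's theorem and Lemma 4.2 with $u=v$ therefore give

$$\Big|\mathbb E_\omega\big[(v-\bar v)(\omega-z)\big]\Big|\le\frac12\,\mathbb E_U\Big|\mathbb E_\omega[\delta_Uv(\omega-z)]\Big|\le\frac p4\big(p\|q\|_1+LR\big)\,\theta(f).$$

For the second term we use Proposition 3.2 and then Lemma 4.2 with $u=v_{LP}$. As $v_{LP}(\pm Re_i)\le LR$, we get

$$0\le\mathbb E_\omega\big[(\bar v-\hat v)(\omega-z)\big]\le\sum_{i=1}^m\mathbb E_\omega\big[\delta_{Re_i}v_{LP}(\omega-z)\big]\le LR^2\,\theta(f).$$

Adding the two estimates proves the theorem. ∎

*Remark 5.2.* Choose $p$ as a common multiple of $|\det B|$ over all basis matrices $B$ of $W$, and let $\kappa$ be the largest absolute value of an entry of their inverses. Then $p$, $R$, and $\kappa$ depend only on $W$, and $L\le\kappa\|q\|_1$. The right-hand side of (5.1) is then at most $C_W\|q\|_1$, where

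$$C_W:=\frac p4\,(p+\kappa R)+\kappa R^2.$$

This recovers the linear dependence on $\|q\|_1$ established in [12, Lemma 9].

## 6. Discussion

We have proved the error bound of [8] for the same approximation and the same class of distributions. The argument consists of Lemma 2.2, Proposition 3.2, and Lemma 4.2.

It is short because it never determines where $v$ coincides with a Gomory relaxation, or which affine piece attains the maximum in $\hat v$. The lower bound in Proposition 3.2 uses every basis, and the upper bound uses any one basis that is LP-optimal at the point considered. Degenerate bases therefore need no special treatment. Points near the boundary of a cone are accounted for by the second differences of $v_{LP}$, which replace the hyperslices of [8].

The constant constructed in [8] is a sum over the $K$ bases, whereas (5.1) contains no such sum. However, the common multiple $p$ may be far larger than the individual determinants, and we do not claim that our constant is always smaller. Nor does (5.1) recover the sharper bound of [10] for totally unimodular recourse. Averaging measures adapted to a particular recourse matrix may give better constants.

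## References

[1] L. Ambrosio, N. Fusco, and D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford University Press, Oxford, 2000.

[2] C. Blair, *A closed-form representation of mixed-integer program value functions*, Math. Program., 71 (1995), pp. 127–136.

[3] C.E. Blair and R.G. Jeroslow, *The value function of a mixed integer program: I*, Discrete Math., 19 (1977), pp. 121–138.

[4] W. Cook, A.M.H. Gerards, A. Schrijver, and É. Tardos, *Sensitivity theorems in integer linear programming*, Math. Program., 34 (1986), pp. 251–264.

[5] R.E. Gomory, *Some polyhedra related to combinatorial problems*, Linear Algebra Appl., 2 (1969), pp. 451–558.

[6] W.K. Klein Haneveld, L. Stougie, and M.H. van der Vlerk, *Simple integer recourse models: Convexity and convex approximations*, Math. Program., 108 (2006), pp. 435–473.

[7] A. Kryeziu, *Residual centering and error bounds for convex approximation of mixed-integer recourse*, preprint, arXiv:2608.00245, 2026.

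[8] W. Romeijnders, R. Schultz, M.H. van der Vlerk, and W.K. Klein Haneveld, *A convex approximation for two-stage mixed-integer recourse models with a uniform error bound*, SIAM J. Optim., 26 (2016), pp. 426–447.

[9] W. Romeijnders, M.H. van der Vlerk, and W.K. Klein Haneveld, *Convex approximations for totally unimodular integer recourse models: A uniform error bound*, SIAM J. Optim., 25 (2015), pp. 130–158.

[10] W. Romeijnders, M.H. van der Vlerk, and W.K. Klein Haneveld, *Total variation bounds on the expectation of periodic functions with applications to recourse approximations*, Math. Program., 157 (2016), pp. 3–46.

[11] E.R. van Beesten and W. Romeijnders, *Convex approximations for two-stage mixed-integer mean-risk recourse models with conditional value-at-risk*, Math. Program., 181 (2020), pp. 473–507.

[12] E.R. van Beesten and W. Romeijnders, *Parametric error bounds for convex approximations of two-stage mixed-integer recourse models with a random second-stage cost vector*, Oper. Res. Lett., 50 (2022), pp. 541–547. Lemma numbers refer to arXiv:2206.01605.

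[13] N. van der Laan and W. Romeijnders, *A loose Benders decomposition algorithm for approximating two-stage mixed-integer recourse models*, Math. Program., 190 (2021), pp. 761–794.
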